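\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}
\allowdisplaybreaks

\newcommand{\GC}{\mathrm{GC}}
\newcommand{\FGC}{\mathrm{FGC}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
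\newcommand{\ep}{\epsilon}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\dlim}{\xrightarrow{d}}

\begin{document}

\title{\bf Model-Free and Minimax Optimal Inference\\ for Local Granger Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Granger causality measures how much one block of a locally stationary process helps to predict another at a given time. The limit theory of Liu, Taniguchi and Ombao requires a parametric spectral model and splits into a regular and a degenerate case. We remove both restrictions. First, a model-free estimator is shown to be asymptotically normal at the parametric rate. Second, we determine the minimax risk. Let the moving average coefficients be $\beta$-smooth in time and decay like $|j|^{-\alpha}$ in the lag, with $\alpha>1$ and $\beta\ne2\alpha-1$. Then causality of size $g$ is estimated from $T$ observations at the optimal rate
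\[
\sqrt g\;T^{-\beta/(2\beta+1)}+T^{-2\beta/(2\beta+1)}+T^{-(4\alpha-2)/(4\alpha-1)} .
\]
One estimator attains this rate for all $g$. Third, a studentized statistic has the same $t$ limit under no causality, weak causality and strong causality, which yields uniformly valid confidence intervals. We also obtain the detection boundary for all $\alpha$ and $\beta$, including the logarithmic factor that appears when $\beta=2\alpha-1$.
\end{abstract}

\noindent{\it Keywords:} local Granger causality, locally stationary processes, spectral factorization, jackknife, minimax rate.

\section{Introduction}
Whether one time series helps to predict another is a basic question in neuroscience and economics, and the answer often changes during the observation period. \citet{granger1969} formulated the question. \citet{geweke1982} and \citet{hosoya1991} introduced measures of the strength of the effect for stationary processes. \citet{hirukawa2012} defined time-dependent versions for locally stationary processes in the sense of \citet{d2000}.

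The closest work to ours is \citet{lto}, who developed inference for the local Granger causality $\GC(u)$ at a rescaled time $u$. They fit a finite-dimensional spectral model by the local Whittle likelihood with a bandwidth $b=o(T^{-1/5})$. Their main results, Theorems 3.4 and 3.5 of the arXiv version, give a normal limit at the rate $\sqrt{Tb}$ when the gradient of the measure is nonzero, and a quadratic form limit at the rate $Tb$ when it vanishes. If the model is misspecified, the target is the causality of the fitted model and not that of the process. Neither limit describes the transition between the two cases. The authors name a nonparametric method as a problem for future research.

Related work addresses other settings. \citet{tpk1996} treated nonparametric spectral functionals of stationary processes. \citet{gb2023} derived the null distribution of the plug-in causality estimator in stationary autoregressions of finite order. \citet{dp2009} studied linear functionals of the time-varying spectrum. \citet{vd2024} obtained pivotal inference for nonlinear functionals integrated over time, leaving aside the case where the functional is zero. Recently, \citet{ss2026} proposed a model-free test of non-causality throughout a possibly nonstationary record. We know of no model-free limit theory or minimax rate for $\GC(u)$.

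In this paper, we provide both. Theorem \ref{thm:clt} gives the $\sqrt{Tb}$ normal limit without a model. Theorem \ref{thm:main}, our main result, gives the minimax risk as a function of the strength of causality. With two derivatives in time, it shows that the pair of parametric rates $T^{-2/5}$ and $T^{-4/5}$ is attainable without a model if and only if the decay exponent $\alpha$ exceeds $3/2$. Theorem \ref{thm:unif} replaces the two limit laws by one that holds uniformly, and Theorem \ref{thm:test} gives the detection boundary.

Our estimators use a separate bandwidth for each lag, in the spirit of the anisotropic smoothing of \citet{ns1997}. Several other tools are borrowed. The higher-order jackknife is due to \citet{sgo1971}; see also \citet{k2022}. Unbiased estimation of the terms of a Taylor expansion goes back to \citet{ink1986}, and its sample-splitting form was developed by \citet{kl2023} and \citet{ck2026}. Pairing fine and coarse resolutions follows \citet{smolyak1963} and \citet{robins2008}. Studentizing across groups follows \citet{im2010}. The exponent $(4\alpha-2)/(4\alpha-1)$ and the random-sign lower bound are classical for quadratic functionals \citep{br1988,is2003}, for which level-dependent rates appear in \citet{cct2017}. What we add is the analysis of the causality measure in Section \ref{sec:2} and the joint treatment of time and lag, which lead to sharp results from one dependent, non-Gaussian record.

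Section \ref{sec:2} establishes the analytic properties of the measure. Section \ref{sec:3} presents the estimators and the theorems, and Section \ref{sec:4} concludes. The theorems are proved in Section \ref{app:A}, using lemmas from Sections \ref{app:B} and \ref{app:C}.

\subsection{Notations}
For a matrix, $\norm\cdot$ and $\fro\cdot$ are the operator and Frobenius norms. For a random variable, $\norm Z_{(q)}=(E|Z|^q)^{1/q}$. Put $z=e^{\mathrm i\lambda}$ and $\mathrm d\mu=\mathrm d\lambda/(2\pi)$ on $[-\pi,\pi]$. Matrix functions $h=\sum_kh_kz^k$ always have real coefficients $h_k$. Their inner product is $\ip h{h'}=\int\tr(hh'^*)\dif\mu$, with norm $\norm\cdot_2$, and $\cH$ is the real Hilbert space of the Hermitian ones. The Wiener algebra $\cW$ has the norm $\sum_k\norm{h_k}$. The H\"older space $C^\beta$ consists of functions whose derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. The weight $w$ is one of
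\[
w_\alpha(j)=(1+|j|)^{-\alpha}\quad(\alpha>1),\qquad
w_{\log}(j)=(1+|j|)^{-1}\log^{-1-\kappa}(e+|j|)\quad(\kappa>0).
\]
Both are summable and satisfy $(1+|j|)w(j)\le1$ and $\sum_jw(j)w(j+k)\le Cw(k)$. We write $s=\alpha-1/2>1/2$. The positive constants $c$ and $C$ never depend on $T$, and bounds are asserted for all sufficiently large $T$. When $w=w_\alpha$, they are uniform over the class of processes defined below.

\section{Local Granger Causality}\label{sec:2}
We observe a $p$-dimensional process
\[
X_{t,T}=\sum_{j\in\mathbb Z}A_{t,T}(j)\ep_{t-j},\qquad t=1,\dots,T,
\]
divided into blocks of dimensions $m$ and $p-m$. The coefficients are approximated by curves $A(v,j)$, $v\in[0,1]$. Put $A(v,\lambda)=\sum_jA(v,j)z^j$ and
\[
F(v,\lambda)=A(v,\lambda)A(v,\lambda)^*=\sum_k\gamma(v,k)z^k .
\]
The time-varying spectral density is $f=F/(2\pi)$. We fix $u\in(0,1)$ and write $F=F(u,\cdot)$.

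Consider a stationary process with spectral density $f(u,\cdot)$. Its companion process is the residual from regressing the innovation of the second block on that of the first. Let $\tilde\Sigma_{22}$ be the covariance matrix of this residual, and let $\mathfrak f_{12}=\mathfrak f_{21}^*$ be the cross-spectral density of the first block and the companion process. The measure of \citet{lto}, from the second block to the first, is
\[
\GC(u)=\int\FGC(u,\lambda)\dif\mu,\qquad
\FGC=\log\frac{\det f_{11}}{\det(f_{11}-2\pi\mathfrak f_{12}\tilde\Sigma_{22}^{-1}\mathfrak f_{21})}.
\]
It depends only on $F$, and we write $\GC(u)=G(F)$. The functional $G$ is defined at every continuous positive definite element of $\cH$.

Fix $\beta>0$, $L\ge2$, and constants $L_q$ no smaller than the corresponding moments of $\mathcal N(0,I_p)$.

\begin{asp}\label{asp:1}\mbox{}
\begin{enumerate}
\item[(i)] The $\ep_t$ are i.i.d.\ with mean $0$ and covariance $I_p$, and $E|\ep_t|^q\le L_q$ for all $q\in\mathbb N$.
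\item[(ii)] $\norm{A(\cdot,j)}_{C^\beta}\le Lw(j)$ and $\norm{A_{t,T}(j)-A(t/T,j)}\le Lw(j)/T$.
\item[(iii)] $F(v,\lambda)\ge L^{-1}I_p$ and $\FGC(u,\lambda)\le L$ for all $v$ and $\lambda$.
\end{enumerate}
\end{asp}

\begin{asp}\label{asp:2}
$\var(\ep_t^\top S\ep_t)\ge L^{-1}\fro S^2$ for every symmetric matrix $S$.
\end{asp}

Let $\cP=\cP(\alpha,\beta)$ be the class of processes that satisfy Assumption \ref{asp:1} with $w=w_\alpha$. Let $\cP^+$ be the subclass that also satisfies Assumption \ref{asp:2}, which is needed only for studentization.

Let $F=\Lambda\Lambda^*$ be the canonical factorization: $\Lambda$ and $\Lambda^{-1}$ are bounded and analytic in the unit disc, and $\Lambda_0$ is lower triangular with positive diagonal. Put $R=\Lambda_{11}^{-1}\Lambda_{12}$.

\begin{prop}\label{prop:1}
Under Assumption \ref{asp:1},
\begin{equation}\label{eq:FGC}
\FGC=\log\det F_{11}-2\log|\det\Lambda_{11}|=\log\det(I+RR^*),\qquad G(F)\asymp\norm R_2^2 .
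\end{equation}
The functions $\Lambda$, $\Lambda^{-1}$, $\Lambda_{11}^{-1}$ and $F_{11}^{-1}$ belong to $\cW$. On $\cP$, their $k$th coefficients are bounded by $Cw(k)$.
\end{prop}

\begin{proof}
Write the stationary process as $\sum_{j\ge0}\Lambda_j\eta_{t-j}$ with orthonormal $\eta_t$. The companion process is $\Lambda_{0,22}\eta_t^{(2)}$. Hence $2\pi\mathfrak f_{12}=\Lambda_{12}\Lambda_{0,22}^\top$ and $\tilde\Sigma_{22}=\Lambda_{0,22}\Lambda_{0,22}^\top$. Since $F_{11}=\Lambda_{11}(I+RR^*)\Lambda_{11}^*$, the formulas for $\FGC$ follow. By (iii), $R$ and $\Lambda_{11}^{-1}$ are bounded on the circle, and so $G(F)\asymp\norm R_2^2$.

We have $\norm{\gamma(u,k)}\le Cw(k)$. The canonical factor of a positive definite element of $\cW$ lies in $\cW$ \citep{gk1958}, and Wiener's lemma covers the three inverses.

For the last assertion we use the theorem of \citet{jaffard1990}, in the norm-controlled form of \citet{gk2014}. It concerns a matrix whose $(j,k)$ entry is bounded by $C_1w_\alpha(j-k)$ and whose inverse on $\ell^2$ has norm at most $C_1$. The entries of the inverse are then bounded by $C_2w_\alpha(j-k)$, where $C_2$ depends only on $C_1$ and $\alpha$. Block matrices are covered by relabelling, and half-infinite matrices by adjoining an identity.

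The function $\Lambda^{-*}$ has only nonpositive frequencies, and $F\Lambda^{-*}=\Lambda$. Thus
\[
\sum_{k\le0}\gamma(u,j-k)(\Lambda^{-*})_k=\Lambda_0\,1\{j=0\},\qquad j\le0 .
\]
The matrix of this system is at least $L^{-1}I$, so the theorem gives the bound for $\Lambda^{-*}$, and then for $\Lambda=F\Lambda^{-*}$. Finally, apply the theorem to the operators of multiplication by $\Lambda_{11}$ and $F_{11}$.
\end{proof}

The next result shows that every Taylor coefficient of $G$ is controlled by the $L^2$ norms of two of its arguments. Let $\cB$ be either $\cW$ or, for processes in $\cP$, the space $C^\eta$ on the circle with $0<\eta<\min(1,\alpha-1)$.

\begin{prop}\label{prop:2}
There are $c_0>0$, $\phi\in\cH\cap\cW$ and symmetric multilinear forms $G_j$ such that, for $h\in\cH$ with $\norm h_\cB\le c_0$,
\begin{equation}\label{eq:taylor}
G(F+h)=G(F)+\ip\phi h+\sum_{j\ge2}G_j[h,\dots,h].
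\end{equation}
Moreover, with $Cc_0\le1/2$,
\begin{equation}\label{eq:tame}
|G_j[h^1,\dots,h^j]|\le C^j\norm{h^1}_2\norm{h^2}_2\prod_{i\ge3}\norm{h^i}_\cB .
\end{equation}
With $R_-=\sum_{k\le0}R_kz^k$, the gradient is
\begin{equation}\label{eq:phi}
\phi=\Lambda^{-*}\Psi\Lambda^{-1},\qquad
\Psi=\begin{pmatrix}I\\R^*\end{pmatrix}(I+RR^*)^{-1}\begin{pmatrix}I&R\end{pmatrix}-\begin{pmatrix}I&R_-\\R_-^*&0\end{pmatrix}.
\end{equation}
\end{prop}

\begin{proof}
Let the operator $\Pi$ keep the positive frequencies of a function, together with the strictly lower triangle and half the diagonal of its constant term. Then $\Pi x+(\Pi x)^*=x$ for $x\in\cH$. This operator is bounded and self-adjoint on $L^2$. It is bounded on $\cW$, and on $C^\eta$ by Privalov's theorem on conjugate functions \citep[Chapter III]{zygmund}. The four functions in Proposition \ref{prop:1} lie in $\cB$.

Put $x=\Lambda^{-1}h\Lambda^{-*}$ and define
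\[
y^{(1)}=\Pi x,\qquad y^{(j)}=-\Pi\sum_{i=1}^{j-1}y^{(i)}y^{(j-i)*}.
\]
Written out, $y^{(j)}$ has a Catalan number of terms, hence at most $4^j$. So $\norm{y^{(j)}}_\cB\le(C\norm h_\cB)^j$. For small $h$, the sum $y=\sum_jy^{(j)}$ solves $y=\Pi(x-yy^*)$, which implies $(I+y)(I+y)^*=I+x$. The function $y$ is analytic and small, and its constant term is lower triangular. Therefore $\Lambda(I+y)$ is the canonical factor of $F+h$. By \eqref{eq:FGC},
\[
G(F+h)-G(F)=\int\tr\bigl\{\log(I+F_{11}^{-1}h_{11})-2\log(I+y_{11}+Ry_{21})\bigr\}\dif\mu .
\]
The integral is real because all Fourier coefficients are real. Expanding the logarithms gives \eqref{eq:taylor}. The linear term is identified as \eqref{eq:phi} by $h_{11}=\Lambda_{11}(I\ R)x(I\ R)^*\Lambda_{11}^*$ and
\[
2\int\tr(\Pi x)_{11}\dif\mu=\int\tr x_{11}\dif\mu,\qquad
\int\tr\{R(\Pi x)_{21}\}\dif\mu=\int\tr(R_-x_{21})\dif\mu .
\]
Since $(I+RR^*)^{-1}=\Lambda_{11}^*F_{11}^{-1}\Lambda_{11}$, we have $\phi\in\cW$.

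The part of degree $j$ is a sum of at most $C^j$ terms with bounded coefficients. Each is the integrated trace of an expression built from $j$ copies of $h$ by at most $Cj$ operations. These are products, adjoints, $\Pi$, and multiplication by fixed elements of $\cB$. Substituting $h^1,\dots,h^j$ for the copies and symmetrizing defines $G_j$.

To bound one term, put $\norm x_{\cB'}=\sup\{|\ip x\psi|:\norm\psi_\cB\le1\}$. Adjoints, $\Pi$ and multiplication by an element of $\cB$ are bounded on $\cB$ and on $L^2$. By duality they are also bounded for $\norm\cdot_{\cB'}$. Measure a subexpression in $\cB$ if it contains neither $h^1$ nor $h^2$, in $L^2$ if it contains one of them, and in $\cB'$ if it contains both. At the single product where the two meet, use $\norm{xx'}_{\cB'}\le C\norm x_2\norm{x'}_2$. At the end, use $|\int\tr x\dif\mu|\le C\norm x_{\cB'}$. This proves \eqref{eq:tame}.
\end{proof}

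The gradient degenerates only where there is no causality, and near such points the second derivative is nondegenerate in infinitely many directions. Let $E_0$ be the matrix whose only nonzero entry is a $1$ in position $(1,m+1)$, and put $h^{(k)}=z^kE_0+z^{-k}E_0^\top$.

\begin{prop}\label{prop:3}
Under Assumption \ref{asp:1}, $c\,\GC(u)\le\norm\phi_2\le C\sqrt{\GC(u)}$. On $\cP$ we also have $\norm{\phi_k}\le Cw(k)$, and there are constants $g_0,k_0>0$ such that
\[
G_2[h^{(k)},h^{(k)}]\ge c\qquad\text{whenever $\GC(u)\le g_0$ and $k\ge k_0$.}
\]
\end{prop}

\begin{proof}
Since $R$ is bounded, \eqref{eq:phi} gives $\norm\Psi_2\le C\norm R_2$. Also $\int\tr\Psi_{22}\dif\mu\ge c\norm R_2^2$. This proves the first assertion. The decay of $\phi_k$ follows from \eqref{eq:phi}, Proposition \ref{prop:1} and the convolution inequality for $w$.

Now perturb $F$ by $th^{(k)}$ and take $\cB=\cW$. Since $\norm{h^{(k)}}_\cW=2$, all bounds are uniform in $k$. In the notation of the preceding proof, $R$ becomes
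\[
(I+y_{11}+Ry_{21})^{-1}(R+y_{12}+Ry_{22})=R+tR'+t^2R''+O(t^3).
\]
Here $R'$ and $R''$ are bounded. With $\Xi=\Lambda^{-1}$, we have $R'=(\Pi(\Xi h^{(k)}\Xi^*))_{12}+O(\norm R)$ at each frequency. By \eqref{eq:FGC},
\[
G_2[h^{(k)},h^{(k)}]=\norm{(\Pi(\Xi h^{(k)}\Xi^*))_{12}}_2^2+O(\norm R_2).
\]
The coefficients of $\Xi E_0\Xi^*$ are bounded by $Cw$. So the first term tends to $\norm{(\Xi E_0\Xi^*)_{12}}_2^2$ as $k\to\infty$, uniformly on $\cP$. This block is the outer product of the first columns of $\Xi_{11}$ and $\Xi_{22}$. Since $\Xi_{11}=\Lambda_{11}^{-1}-R\,\Xi_{21}$ and $\Xi_{22}^{-1}=\Lambda_{22}-\Lambda_{21}R$, its $L^2$ norm is at least $c-C\norm R_2$. The assertion follows from $\norm R_2^2\le C\,\GC(u)$.
\end{proof}

\begin{rem}
The weight $w_{\log}$ gives the lag decay allowed by \citet{lto}, and $\beta=2$ corresponds to the two time derivatives used in their proofs. We place the smoothness on the coefficients, whereas they place it on $f$. We also bound $\FGC$, because otherwise $G$ need not be differentiable. For example, take $\Lambda(z)=I_2+z\bigl(\begin{smallmatrix}a&1\\-1&-1\end{smallmatrix}\bigr)$ with $a$ near $1$. Jensen's formula gives $G=\int\log(1+|1+az|^2)\dif\mu-2\log\max(1,a)$, which has a kink at $a=1$.
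\end{rem}

\section{Statistical Inference for Local Granger Causality}\label{sec:3}

\subsection{Local spectral estimation}
Let $K$ be a continuous symmetric probability density supported on $[-1,1]$, and put $\bar b=\min(u,1-u)/2$. A \emph{design} $\cD$ consists of a maximal lag $H\ge1$ and bandwidths $0<b_0\le\dots\le b_H\le\bar b$. Write $N_k=Tb_k$. For a set $\cT$ of time points, the local polynomial weights at lag $k$ are
\[
W_{k,t}=1_\cT(t)K(x_t)U(0)^\top\Bigl\{\sum_{t'\in\cT}K(x_{t'})U(x_{t'})U(x_{t'})^\top\Bigr\}^{-1}U(x_t),\qquad x_t=\frac{t/T-u}{b_k},
\]
where $U(x)=(1,x,\dots,x^{\lceil\beta\rceil-1})^\top$. The equivalent kernel is
\[
K_*(x)=K(x)U(0)^\top\Bigl(\int KUU^\top\Bigr)^{-1}U(x),
\]
which equals $K$ when $\beta\le2$. We estimate $F$ by
\begin{equation}\label{eq:Fhat}
\hat F=\sum_{|k|\le H}\hat\gamma_kz^k,\qquad
\hat\gamma_k=\hat\gamma_{-k}^\top=\sum_tW_{k,t}X_{t+k,T}X_{t,T}^\top\quad(k\ge0).
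\end{equation}

Below, $N\to\infty$ is a lower bound for $Tb_0$. We put $\tilde G(h)=\min\{G(h),N\}$ if $h$ is positive definite at every frequency, and $\tilde G(h)=0$ otherwise. For the class $\cP$, the bias and the second-order noise of a design are measured by
\[
\delta(\cD)^2=\sum_{k=0}^Hw(k)^2b_k^{2\beta}+H^{-2s}+\frac H{T^2},\qquad
\tau(\cD)^2=\sum_{k=0}^HN_k^{-2}.
\]
A family of designs is \emph{admissible} if, for a fixed $\nu\in(0,1)$ and a common integer $\bar H$, all its members satisfy
\[
Tb_0\ge N,\qquad H\le\bar H\le N^{1-\nu},\qquad\delta(\cD)\le N^{-\nu}.
\]

For an admissible family we split the sample into a fixed number $n'$ of interlaced \emph{folds}. Cut time into consecutive blocks of length $\ell=\lceil(N\bar H)^{1/2}\rceil$ and delete the last $3\bar H$ points of each. Fold $a$ is the union of the blocks whose index is congruent to $a$ modulo $n'$. Let $\hat F_a$ be the estimator \eqref{eq:Fhat} with this fold as $\cT$. The estimates from $n$ folds are combined by the jackknife
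\begin{equation}\label{eq:jack}
\cG(\hat F_1,\dots,\hat F_n)=\frac1{n!}\sum_{\emptyset\ne\cS\subseteq\{1,\dots,n\}}(-1)^{n-|\cS|}|\cS|^n\,\tilde G\Bigl(\frac1{|\cS|}\sum_{a\in\cS}\hat F_a\Bigr).
\end{equation}
Throughout, $n\ge2$ is a fixed integer that is large enough in terms of $\alpha$ and $\nu$; see Lemma \ref{lem:jack}.

\subsection{Inference for causality measures}
We begin with the model-free counterpart of Theorem 3.4 of \citet{lto}. It requires no sample splitting.

\begin{thm}\label{thm:clt}
Suppose Assumption \ref{asp:1} holds with $w=w_{\log}$. Let $b=o(T^{-1/(2\beta+1)})$ and $N=Tb\to\infty$. Compute $\hat F$ from the whole sample with
\[
H=\lfloor\sqrt N\rfloor,\qquad b_k=\min\bigl[\bar b,\ b\max\{1,N^{-1/4}(k+1)\}^{1/\beta}\bigr].
\]
Then
\[
\sqrt{Tb}\,\bigl\{\tilde G(\hat F)-\GC(u)\bigr\}\dlim\mathcal N\Bigl(0,\ \mathbb V(u)\int K_*^2\Bigr),
\]
where, with $S=\int A(u,\lambda)^*\phi(\lambda)A(u,\lambda)\dif\mu$,
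\begin{equation}\label{eq:V}
\mathbb V(u)=2\int\tr(\phi F\phi F)\dif\mu+\var(\ep_0^\top S\ep_0)-2\fro S^2 .
\end{equation}
Under Assumption \ref{asp:2}, $\mathbb V(u)>0$ if and only if $\GC(u)>0$.
\end{thm}

\begin{rem}
For a correctly specified Gaussian model, the variance of \citet{lto} is $\int K^2$ times the supremum of $2\ip\phi h^2/\norm{F^{-1/2}hF^{-1/2}}_2^2$ over the tangent directions $h$ of the model. By the Cauchy--Schwarz inequality, the supremum over all $h$ is $\mathbb V(u)$, attained at $h=F\phi F$. For $\beta=2$, our estimator therefore has the same limit as theirs in any such model containing this direction.
\end{rem}

We turn to optimal rates. Put $r_T=T^{-\beta/(2\beta+1)}$ and
\[
\rho_T=\begin{cases}
r_T^2,&\beta<2\alpha-1,\\
r_T^2(\log T)^{(\beta+1)/(2\beta+1)},&\beta=2\alpha-1,\\
T^{-(4\alpha-2)/(4\alpha-1)},&\beta>2\alpha-1.
\end{cases}
\]
Recall that $2\alpha-1=2s$. In the following designs, $N=Tb$, maximal lags are rounded down, and bandwidths are capped at $\bar b$.
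\begin{enumerate}
\item[(I)] If $\beta<2s$, let $b=T^{-1/(2\beta+1)}$ and fix $\theta\in(1/2,s/\beta)$. The design $\cD_0$ has $H=N^{1/(2s)}$ and $b_k=b(k+1)^\theta$. Put $i_*=0$.
\item[(II)] If $\beta=2s$, let $b=(T\sqrt{\log T})^{-1/(2\beta+1)}$. The design $\cD_0$ has $H=b^{-2}$ and $b_k=b\sqrt{k+1}$. Put $i_*=0$.
\item[(III)] If $\beta>2s$, let $b=T^{-1/(2\beta+1)}$, and fix $\theta\in(s/\beta,1/2)$ and $\chi\in(1,(1-\theta)/\theta)$. Put
\[
H_0=T^{2/(4s+1)},\qquad H_i=2^{\chi i}H_0,\qquad H_{-i}=2^{-i}H_0\qquad(i\ge1).
\]
Let $i_*$ be the least $i\ge1$ with $H_i^{-s}\le r_T$. For $|i|\le i_*$, the design $\cD_i$ has maximal lag $H_i$ and $b_k=\max[b,\{(k+1)/H_i\}^\theta]$.
\end{enumerate}
Let $\bar H$ be the largest lag used, and take $n$ folds. Let $\cG^0$ be the jackknife \eqref{eq:jack} with $\cD_0$ on all folds. Let $\cG_a^{i,i'}$ be the jackknife with $\cD_i$ on fold $a$ and $\cD_{i'}$ on the others. Our estimator is
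\begin{equation}\label{eq:est}
\widehat\GC(u)=\cG^0+\sum_{i=1}^{i_*}\sum_{a=1}^n\bigl(\cG_a^{i,-i}-\cG_a^{i-1,-i}\bigr).
\end{equation}
The double sum is empty in cases (I) and (II). In case (III) it reduces the first-order bias without increasing the order of the second-order error.

\begin{thm}\label{thm:main}
Let $\alpha>1$ and $\beta>0$.
\begin{enumerate}
\item[\rm(i)] If $\beta\ne2\alpha-1$, then for every process in $\cP$,
\[
\norm{\widehat\GC(u)-\GC(u)}_{(2)}\le C\bigl\{\sqrt{\GC(u)}\,r_T+\rho_T\bigr\}.
\]
If $\beta=2\alpha-1$, the same holds with $\sqrt{\rho_T}$ in place of $r_T$.
\item[\rm(ii)] In all cases, uniformly in $g\in[\rho_T,1]$,
\[
\inf_{\hat g}\ \sup_{\cP:\ \GC(u)\le g}E|\hat g-\GC(u)|\ge c\,(\sqrt g\,r_T+\rho_T),
\]
where the infimum is over all estimators. The bound already holds for the Gaussian processes in $\cP$.
\end{enumerate}
\end{thm}

\begin{rem}
The lower bound $\sqrt g\,r_T+r_T^2$ is proved in a model with one unknown parameter curve. So for $\beta<2\alpha-1$, knowing that model would not improve the rate at any level of causality. Our bound relies on lag-dependent bandwidths. For $\alpha=\beta=2$, the smallest order of $\delta^2+\tau$ with a common bandwidth is $T^{-12/17}$, whereas $\rho_T=T^{-4/5}$.

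For $\beta=2\alpha-1$, the two bounds match when $g\asymp\rho_T$. They also match when $g\ge T^\varepsilon\rho_T$ for a fixed $\varepsilon>0$, by part (i) with a slightly smaller $\alpha$. Between these ranges a logarithmic gap remains.
\end{rem}

For confidence intervals, fix $Q\ge2$ and one admissible design, with $N=Tb_0$ and $\bar H=H$. Divide $nQ$ folds into $Q$ groups of $n$. Let $\hat g_1,\dots,\hat g_Q$ be the jackknife estimates \eqref{eq:jack} of the groups, with sample mean $\bar g$ and sample variance $\hat\sigma^2=(Q-1)^{-1}\sum_l(\hat g_l-\bar g)^2$. Consider the undersmoothing conditions
\begin{gather}
N\tau\to\infty,\qquad\delta^2=o(\tau),\label{eq:U1}\\
T\sum_{k=0}^Hw(k)^2b_k^{2\beta+1}\to0.\label{eq:U2}
\end{gather}

\begin{thm}\label{thm:unif}
Suppose \eqref{eq:U1} and \eqref{eq:U2} hold. There are numbers $\sigma_T$, depending on the process, with $c\tau\le\sigma_T\le C\{\sqrt{\GC(u)/N}+\tau\}$, such that along every sequence of processes in $\cP^+$,
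\[
\Bigl(\frac{\hat g_l-\GC(u)}{\sigma_T}\Bigr)_{l\le Q}\dlim\mathcal N(0,I_Q),\qquad
\frac{\sqrt Q\,\{\bar g-\GC(u)\}}{\hat\sigma}\dlim t_{Q-1}.
\]
In particular, the coverage of $\bar g\pm t_{Q-1,1-\alpha_0/2}\,\hat\sigma/\sqrt Q$ tends to $1-\alpha_0$ uniformly on $\cP^+$. Along sequences with $\GC(u)=0$, condition \eqref{eq:U2} is not needed.
\end{thm}

\begin{eg}[Choice of the design]\label{eg:1}
Let $b=o(T^{-1/(2\beta+1)})$, $N=Tb\to\infty$ and $H=\lceil N^{1/(2s)}\rceil$. Take integers $J\to\infty$ with $J\le H$, fix $0\le\theta<2s/(2\beta+1)$, and put
\[
b_k=\min\bigl[\bar b,\ b\max\{1,(k+1)/J\}^\theta\bigr].
\]
The left side of \eqref{eq:U2} is $O(Tb^{2\beta+1})$, while $\delta^2\le C/N$ and $\tau\ge\sqrt J/N$. So Theorem \ref{thm:unif} applies for every $\alpha>1$ and $\beta>0$.

If $4\alpha>2\beta+3$, we may take $\theta>1/2$. Then $\tau^2\le C(J/N^2+H/T^2)\le CJ/N^2$, and the interval has length $O_P\{\sqrt{\GC(u)/N}+\sqrt J/N\}$. For suitable $b$ and $J$, this exceeds the optimal rate by an arbitrarily slowly growing factor, simultaneously at all levels of causality.
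\end{eg}

\subsection{Hypothesis testing for causality measures}
Inverting the interval gives a test of $\GC(u)=g$, with the same critical value for all $g\ge0$. For non-causality we use the one-sided rule
\begin{equation}\label{eq:test}
\text{reject }H_0:\GC(u)=0\quad\text{if}\quad\sqrt Q\,\bar g>t_{Q-1,1-\alpha_0}\,\hat\sigma .
\end{equation}
The null hypothesis allows causality at all other times. Take integers $J_T\to\infty$, as slowly as desired, with $J_T\le\log T$. We use the design obtained from $\cD_0$ in (I)--(III) by repeating each bandwidth $J_T$ times. Its maximal lag is $J_T(H+1)-1$, and its bandwidth at lag $k$ is $b_{\lfloor k/J_T\rfloor}$.

\begin{thm}\label{thm:test}
Let $\alpha>1$, $\beta>0$ and $\alpha_0\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] The rejection probability of \eqref{eq:test} tends to $\alpha_0$ uniformly over the processes in $\cP^+$ with $\GC(u)=0$. It tends to one uniformly over those with $\GC(u)\ge J_T\rho_T$.
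\item[\rm(ii)] For every $\varepsilon>0$ there is $c>0$ such that, for any test of $\GC(u)=0$ against $\GC(u)\ge c\rho_T$ in $\cP^+$, the two maximal error probabilities sum to at least $1-\varepsilon$.
\end{enumerate}
\end{thm}

\section{Conclusion}\label{sec:4}
Local Granger causality can be estimated and tested without a spectral model. The parametric rates are retained at every level of causality exactly when $\beta<2\alpha-1$. A single studentized statistic is valid whether or not causality is present.

Several questions remain. Our tuning uses $\alpha$ and $\beta$, and the results concern one interior time point. The estimation bounds leave a logarithmic gap at intermediate levels when $\beta=2\alpha-1$. The confidence interval is valid for all $\alpha$ and $\beta$, but we have shown its length to be nearly optimal only when $4\alpha>2\beta+3$. We have not optimized the order of the jackknife or studied finite sample performance.

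\appendix

\section{Proofs}\label{app:A}
The lemmas of Sections \ref{app:B} and \ref{app:C} do not depend on this section. For an estimator \eqref{eq:Fhat}, write
\[
e=\hat F-F=B+\xi,\qquad B=E\hat F-F .
\]
Let $\xi^\circ$ be the centred estimator computed from $X_t^\circ=\sum_{|j|\le\bar H}A_{t,T}(j)\ep_{t-j}$, and put $e^\circ=B+\xi^\circ$. Subscripts $a,a'$ refer to folds, and $k$ refers to Fourier coefficients. A block $(i\ell,(i+1)\ell-3\bar H]$ contributes to $\xi^\circ$ only through the $\ep_t$ with $i\ell-\bar H<t\le(i+1)\ell-\bar H$. Hence the contributions of different blocks are independent, and so are the $\xi_a^\circ$ of different folds.

Let $D$ be the operator on $\cH$ that multiplies the $k$th coefficient by $1\{|k|\le H\}/N_{|k|}$, and put $\norm\psi_\cD^2=\ip\psi{D\psi}\le\norm\psi_2^2/N$. For two designs, put
\[
\tau(\cD,\cD')^2=\sum_{k=0}^{\min(H,H')}\frac1{N_kN_k'},\qquad
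\Delta(\cD,\cD')=\delta\delta'+\frac{\delta+\delta'}{\sqrt N}+\tau(\cD,\cD').
\]

\subsection{Proof of Theorem \ref{thm:clt}}
\begin{proof}
The design satisfies $w(k)b_k^\beta\le b^\beta=o(N^{-1/2})$ and $w(H)=o(N^{-1/2})$. Lemma \ref{lem:basic} gives $\sup_k\norm{B_k}=o(N^{-1/2})$ and $\norm{B_k}\le Cw(k)$. By dominated convergence, $\norm B_\cW\to0$. It follows that $\norm B_2^2=o(N^{-1/2})$ and, since $\phi\in\cW$, that $\ip\phi B=o(N^{-1/2})$.

We have $b/b_k\to0$ uniformly for $k\ge N^{1/3}$. Therefore
\[
E\norm\xi_\cW\le CN^{-1/2}\sum_{k=0}^H(b/b_k)^{1/2}=o(1),\qquad
E\norm\xi_2^2\le CN^{-1}\sum_{k=0}^Hb/b_k=o(N^{-1/2}).
\]
Proposition \ref{prop:2} with $\cB=\cW$ now yields $\tilde G(\hat F)-\GC(u)=\ip\phi\xi+o_P(N^{-1/2})$.

Fix $J$ and drop the frequencies $|k|>J$ from $\phi$. By Lemma \ref{lem:basic}, this changes $\sqrt N\ip\phi\xi$ in mean square by an amount that tends to zero as $J\to\infty$, uniformly in $T$. For the remaining lags, $b_k=b$ eventually. Next replace $A_{t,T}(j)$ by $A(u,j)1\{|j|\le J\}$. On the rows involved, the matrix $\bA$ of Section \ref{app:B} changes by at most $o(1)+C\sum_{|j|>J}w(j)$ in operator norm. By \eqref{eq:M} and Lemma \ref{lem:quad}, the effect on $\sqrt N\ip\phi\xi$ is of the same order.

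By \eqref{eq:W}, what remains is $N^{-1/2}\sum_tK_*(x_t)Y_t+o_P(1)$. The sequence $Y_t$ is centred, stationary and finitely dependent, and has all moments. By the central limit theorem for finitely dependent variables, the sum is asymptotically normal, with variance $\int K_*^2$ times the long-run variance of $Y_t$. Up to end effects, $\sum_tY_t$ is a centred Toeplitz quadratic form in the $\ep_t$, with symbol $A^*\phi A$ for the truncated $A$ and $\phi$. By \eqref{eq:varQ}, the long-run variance is \eqref{eq:V} for these truncated functions. Letting $J\to\infty$ proves the limit.

Under Assumption \ref{asp:2}, $\mathbb V(u)\asymp\norm{A^*\phi A}_2^2\asymp\norm\phi_2^2$. Proposition \ref{prop:3} gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of (i)]
By Proposition \ref{prop:3} and Lemma \ref{lem:basic}, every admissible design satisfies
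\begin{equation}\label{eq:lin}
\norm{\ip\phi e}_{(2)}\le C\sqrt{\GC(u)}\,(\delta+N^{-1/2}).
\end{equation}
If the same design is used on all folds, Lemmas \ref{lem:jack} and \ref{lem:multi} then give
\begin{equation}\label{eq:single}
\norm{\cG-\GC(u)}_{(2)}\le C\bigl\{\sqrt{\GC(u)}\,(\delta+N^{-1/2})+\delta^2+N^{-1}+\tau\bigr\}.
\end{equation}

\emph{Case (I).} Here $b^{2\beta}=1/N=r_T^2$. Since $\theta\beta<s$, we have $\delta^2\le C/N$. Since $2\theta>1$ and $HN^2\le N^{2+1/\beta}=T^2$,
\[
N^{-2}\le\tau^2\le C(N^{-2}+H/T^2)\le CN^{-2}.
\]
The design is admissible because $2s>1$, and \eqref{eq:single} is the desired bound.

\emph{Case (II).} Now $w(k)^2(k+1)^\beta=(k+1)^{-1}$, $H^{-2s}\asymp b^{2\beta}$ and $H/T^2\le N^{-2}$. Hence
\[
\delta^2\le Cb^{2\beta}\log T=C\rho_T,\qquad\tau\asymp\sqrt{\log T}/N=\rho_T .
\]
Also $H\le(N\sqrt{\log T})^{1/\beta}$ with $\beta>1$. So the design is admissible, and \eqref{eq:single} again suffices.

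\emph{Case (III).} Here $N^{-1/2}=r_T$, $\rho_T=H_0^{-2s}=\sqrt{H_0}/T$ and $H_{i_*}^{-s}\asymp r_T$. In particular,
\begin{equation}\label{eq:istar}
2^{si_*}\le2^{\chi si_*}\le C\sqrt{\rho_T}/r_T .
\end{equation}
Thus $H_{-i_*}^{-s}\le C\rho_T/r_T\le CT^{-1/6}$, because $\rho_T\le T^{-2/3}$ and $r_T\ge T^{-1/2}$. Since $\theta\beta>s$,
\[
\delta(\cD_i)^2\le C\Bigl\{r_T^2+H_i^{-2\theta\beta}\sum_{0\le k\le H_i}(k+1)^{2\theta\beta-2s-1}+H_i^{-2s}\Bigr\}\le CH_i^{-2s}\qquad(|i|\le i_*).
\]
As $\bar H\asymp N^{1/(2s)}$, the family is admissible. Since $2\theta<1$, for $0\le i\le i_*$ we have
\[
\tau(\cD_i,\cD_{-i})^2\le\frac C{T^2}\sum_{0\le k\le H_{-i}}\frac{(H_iH_{-i})^\theta}{(k+1)^{2\theta}}
\le\frac{CH_{-i}^{1-\theta}H_i^\theta}{T^2}=C\rho_T^2\,2^{-(1-\theta-\chi\theta)i}.
\]
Therefore
\[
\Delta(\cD_i,\cD_{-i})\le C\bigl\{\rho_T2^{-(\chi-1)si}+\sqrt{\rho_T}\,r_T2^{si}+\rho_T2^{-(1-\theta-\chi\theta)i/2}\bigr\}.
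\]
For $i\ge1$ the same bound holds for $\Delta(\cD_{i-1},\cD_{-i})$. By the choice of $\chi$ and \eqref{eq:istar}, the sum of these bounds over $i\le i_*$ is at most $C\rho_T$.

Now expand every jackknife in \eqref{eq:est} by Lemma \ref{lem:jack}. In $\cG_a^{i,-i}-\cG_a^{i-1,-i}$, all Taylor terms that do not involve fold $a$ cancel. The linear terms in \eqref{eq:est} telescope to $n^{-1}\sum_a\ip\phi{e_a}$, with $e_a$ computed from $\cD_{i_*}$. By \eqref{eq:lin}, this has norm at most $C\sqrt{\GC(u)}\,r_T$. Each remaining term of degree at least two is covered by Lemma \ref{lem:multi}, with the pair $(\cD_i,\cD_{-i})$ or $(\cD_{i-1},\cD_{-i})$. These terms contribute at most $C\rho_T$ in total. The remainders contribute $O(N^{-2}\log T)=o(\rho_T)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let the $\ep_t$ be standard Gaussian, and let
\[
X_{t,T}=\ep_t+\sum_{k\ge1}a_k(t/T)E_0\ep_{t-k}.
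\]
Suppose $\norm{a_k}_{C^\beta}\le C\zeta k^{-\alpha}$ for a small constant $\zeta>0$. Put $a=\sum_ka_k(u)z^k$. Then $\Lambda=I+aE_0$ and $\FGC=\log(1+|a|^2)$. The process belongs to $\cP^+$, and
\begin{equation}\label{eq:GClow}
\tfrac12\sum_ka_k(u)^2\le\GC(u)\le\sum_ka_k(u)^2 .
\end{equation}
We may assume that coordinate $m+1$ of $\ep_t$, denoted by $Z_t$, is observed for all $t\in\mathbb Z$. Given $Z$, only the first coordinate of $X$ is informative. It is a Gaussian vector with identity covariance and mean $(\sum_ka_k(t/T)Z_{t-k})_{t\le T}$.

Let $\omega$ be a smooth function supported on $[-1,1]$ with $\omega(0)=1$. For a finite set of lags, bandwidths $b_k\in[1/T,1]$ and independent uniform signs $\varsigma_k$, put
\[
a_k(v)=\varsigma_kd_k\,\omega\{(v-u)/b_k\},\qquad d_k=\zeta k^{-\alpha}b_k^\beta .
\]
These curves satisfy the required H\"older bound. Let $\Gamma$ be the Gram matrix of the vectors $(d_k\omega\{(t/T-u)/b_k\}Z_{t-k})_{t\le T}$. Given $Z$, the second moment of the likelihood ratio of the mixture to white noise is $E\exp(\varsigma^\top\Gamma\varsigma')$, where $\varsigma'$ is an independent copy of $\varsigma$. Let $Y$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice, we get
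\[
Ee^{\varsigma^\top\Gamma\varsigma'}\le Ee^{|\Gamma\varsigma'|^2/2}=Ee^{Y^\top\Gamma\varsigma'}\le Ee^{|\Gamma Y|^2/2}=\det(I-\Gamma^2)^{-1/2}\le e^{\fro\Gamma^2}
\]
whenever $\fro\Gamma^2\le1/2$. So the conditional total variation distance is always at most $2\fro\Gamma$, and the unconditional distance is at most $2E\fro\Gamma$.

We have $E\Gamma_{kk}^2\le Cd_k^4(Tb_k)^2$. For $k\ne k'$ the products $Z_{t-k}Z_{t-k'}$ are centred and uncorrelated in $t$, so $E\Gamma_{kk'}^2\le Cd_k^2d_{k'}^2T\sqrt{b_kb_{k'}}$. The Cauchy--Schwarz inequality gives
\[
E\fro\Gamma^2\le C\Bigl\{1+\sum_k\frac1{Tb_k}\Bigr\}\,\zeta^4T^2\sum_kk^{-4\alpha}b_k^{4\beta+2}.
\]
With $b$ and $H_0$ as in (I)--(III), we choose:
\begin{enumerate}
\item[(I)] the single lag $k=1$, with $b_1=b$;
\item[(II)] the lags $1\le k\le b^{-2}$, with $b_k=b\sqrt k$;
\item[(III)] the lags $H_0<k\le2H_0$, with $b_k=1$.
\end{enumerate}
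In each case $\sum_k(Tb_k)^{-1}\le1$. The quantity $T^2\sum_kk^{-4\alpha}b_k^{4\beta+2}$ is of order $T^2b^{4\beta+2}$, $T^2b^{4\beta+2}\log T$ and $T^2H_0^{1-4\alpha}$, respectively, and each of these equals one. Thus the total variation distance is at most $C\zeta^2$. Moreover, $\zeta^{-2}\sum_kd_k^2$ is of order $b^{2\beta}$, $b^{2\beta}\log T$ and $H_0^{1-2\alpha}$, respectively, and each of these equals $\rho_T$. By \eqref{eq:GClow},
\begin{equation}\label{eq:sep}
c\zeta^2\rho_T\le\GC(u)\le C\zeta^2\rho_T\quad\text{for every choice of signs.}
\end{equation}
For small $\zeta$, all these processes satisfy $\GC(u)\le g$. Le Cam's inequality, applied to the mixture and white noise, gives the lower bound $c\rho_T$.

Finally, let $b=T^{-1/(2\beta+1)}$, keep only the first lag, and compare
\[
a_1(v)=\zeta\sqrt g\qquad\text{with}\qquad a_1(v)=\zeta\sqrt g+\zeta r_T\,\omega\{(v-u)/b\}.
\]
Here $\GC(u)=\log\{1+a_1(u)^2\}$. Since $r_T^2\le g\le1$, both values are at most $g$, and they differ by at least $\zeta^2\sqrt g\,r_T$. The Kullback--Leibler divergence is at most $C\zeta^2r_T^2Tb=C\zeta^2$. The two-point inequality gives the lower bound $c\sqrt g\,r_T$.
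\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}
\begin{proof}
Consider one group, with folds $1,\dots,n$, and define
\[
\mathcal Z=\frac1n\sum_a\ip\phi{\xi_a^\circ}+\binom n2^{-1}\sum_{a<a'}G_2[\xi_a^\circ,\xi_{a'}^\circ].
\]

\emph{Step 1: reduction to $\mathcal Z$.} Condition \eqref{eq:U1} gives $\delta^2+\delta N^{-1/2}+N^{-1}=o(\tau)$. By Lemma \ref{lem:basic} and the decay of $\phi_k$,
\[
|\ip\phi{B_a}|\le C\norm\phi_\cD\Bigl\{T\sum_{k=0}^Hw(k)^2b_k^{2\beta+1}+\frac HT\Bigr\}^{1/2}+CH^{-2s}=o(\norm\phi_\cD+\tau).
\]
This is the only use of \eqref{eq:U2}, and the left side vanishes when $\GC(u)=0$. Lemmas \ref{lem:coupling}--\ref{lem:multi} now show that the estimate $\hat g$ of the group satisfies
\begin{equation}\label{eq:red}
\norm{\hat g-\GC(u)-\mathcal Z}_{(2)}=o(\norm\phi_\cD+\tau).
\end{equation}

\emph{Step 2: the variance.} Let $\mathsf G$ be the bounded self-adjoint operator on $\cH$ that represents $G_2$, and let $V_a$ be the covariance operator of $\xi_a^\circ$. By independence,
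\[
\var\mathcal Z=\frac1{n^2}\sum_a\ip\phi{V_a\phi}+\binom n2^{-2}\sum_{a<a'}\tr(\mathsf GV_a\mathsf GV_{a'}).
\]
This expression is monotone in each $V_a$. Let $\sigma_T^2$ be its value for the first group. By Lemma \ref{lem:cov}, every group has variance $\{1+o(1)\}\sigma_T^2$, and
\[
\sigma_T^2\asymp\norm\phi_\cD^2+\fro{D^{1/2}\mathsf GD^{1/2}}^2 .
\]
The last term is at most $C\tau^2$ by \eqref{eq:trace}. We claim that $\sigma_T^2\ge c\tau^2$. Since $N\tau\to\infty$, for each fixed $k_1$ we eventually have
\begin{equation}\label{eq:tail}
\sum_{k=k_1}^HN_k^{-2}\ge\tau^2/2 .
\end{equation}
Suppose first that $\GC(u)\le g_0$. The functions $h^{(k)}/\sqrt2$ are orthonormal eigenvectors of $D$. Keeping only the corresponding diagonal entries, Proposition \ref{prop:3} and \eqref{eq:tail} give $\fro{D^{1/2}\mathsf GD^{1/2}}^2\ge c\tau^2$. Suppose next that $\GC(u)>g_0$. Then $\norm\phi_2\ge c$. By the decay of $\phi_k$, there is a constant $k_1$ with $\norm\phi_\cD^2\ge c/N_{k_1}$. On the other hand, \eqref{eq:tail} gives $\tau^2\le2(H+1)/N_{k_1}^2\le C/N_{k_1}$. The claim follows, and hence
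\begin{equation}\label{eq:sigma}
\sigma_T\asymp\norm\phi_\cD+\tau .
\end{equation}
Together with Proposition \ref{prop:3}, this gives the stated bounds on $\sigma_T$.

\emph{Step 3: normal approximation.} We replace the $\xi_a^\circ$, one at a time, by independent centred Gaussian elements with the same covariance operators. Given the other folds, $\mathcal Z$ equals a constant plus $\ip\psi{\xi_a^\circ}$ for some $\psi\in\cH$. If $\norm\psi_\cD=0$, the replacement changes nothing.

Otherwise, $\ip\psi{\xi_a^\circ}$ is a sum of independent block contributions, with variance at least $c\norm\psi_\cD^2$. Let $\bM_i$ be the part of the matrix in \eqref{eq:M} that comes from the $t$ in block $i$. By \eqref{eq:W},
\[
\sum_i\fro{\bM_i}^2\le C\norm\psi_\cD^2,\qquad\max_i\fro{\bM_i}^2\le C(\ell/N)\norm\psi_\cD^2 .
\]
By Lemma \ref{lem:quad}, the third absolute moments sum to at most $C\sqrt{\ell/N}\,\norm\psi_\cD^3$. The Berry--Esseen theorem shows that each replacement changes the distribution function of $\mathcal Z$ by at most $C\sqrt{\ell/N}=o(1)$.

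After all replacements, diagonalization puts $\mathcal Z$ in the form $\sum_i\{c_iY_i+d_i(Y_i^2-1)\}$, with independent standard normal $Y_i$. Here $\max_i|d_i|\le C/N$, because $\norm{V_a}\le C/N$. The cumulant of order $q\ge3$ is
\[
2^{q-1}(q-1)!\sum_id_i^q+2^{q-3}q!\sum_ic_i^2d_i^{q-2}=O(N^{2-q}\sigma_T^2).
\]
Since $N\sigma_T\to\infty$, we obtain $\mathcal Z/\sigma_T\dlim\mathcal N(0,1)$.

The variables $\mathcal Z$ of different groups are independent. So \eqref{eq:red} and \eqref{eq:sigma} prove the joint limit, and the continuous mapping theorem gives the $t$ limit. Convergence of the coverage along every sequence in $\cP^+$ is equivalent to uniform convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}
\begin{proof}
By Section \ref{app:main}, $\delta(\cD_0)^2\le C\rho_T$ and $\tau(\cD_0)\asymp\rho_T$. In case (III) the lower bound on $\tau(\cD_0)$ follows from $b_k\le1$.

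Repeating the bandwidths leaves $b_0$ unchanged and multiplies $\tau^2$ by $J_T$. It does not increase $b_k$ at the original lags. The new lags add at most $C(H^{-2s}+T^{-1})$ to $\delta^2$, where $H$ is the maximal lag of $\cD_0$. With $N=Tb_0$, the new design is therefore admissible for a smaller $\nu$, and
\[
\delta^2\le C\rho_T,\qquad N^{-1}\le C\rho_T,\qquad\tau\asymp\sqrt{J_T}\,\rho_T,\qquad N\tau\ge\sqrt{J_T}.
\]
Thus \eqref{eq:U1} holds, and Theorem \ref{thm:unif} gives the asymptotic size.

If $\GC(u)\ge J_T\rho_T$, then \eqref{eq:single} gives $\norm{\hat g_l/\GC(u)-1}_{(2)}\le CJ_T^{-1/2}$ for every $l$. Hence $\bar g/\GC(u)\to1$ and $\hat\sigma/\GC(u)\to0$ in probability, uniformly. This proves (i).

For (ii), use the mixture of Section \ref{app:main}. It satisfies \eqref{eq:sep}, and its total variation distance from white noise is at most $C\zeta^2\le\varepsilon$ for small $\zeta$.
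\end{proof}

\section{Multivariate locally stationary processes}\label{app:B}
Stack the observations as $X=\bA\ep$, where $\bA$ has the blocks $A_{t,T}(t-i)$ for $1\le t\le T$ and $i\in\mathbb Z$. Similarly, $X^\circ=\bA^\circ\ep$. By Schur's test, a matrix whose $(t,i)$ block is bounded by $a(t-i)$ has operator norm at most $\sum_ja(j)$. In particular, $\norm\bA+\norm{\bA^\circ}\le C$.

\begin{lem}\label{lem:ls}
Under Assumption \ref{asp:1}, we have $\norm{\gamma(\cdot,k)}_{C^\beta}\le Cw(k)$,
\[
\norm{EX_{t+k,T}X_{t,T}^\top-\gamma(t/T,k)}\le Cw(k)\{(|k|+1)/T\}^{\min(\beta,1)},
\]
and $\bA\bA^\top\ge(2L)^{-1}I$.
\end{lem}

\begin{proof}
The first two bounds follow from the convolution inequality for $w$ and the identities
\[
\gamma(v,k)=\sum_jA(v,j+k)A(v,j)^\top,\qquad EX_{t+k,T}X_{t,T}^\top=\sum_jA_{t+k,T}(j+k)A_{t,T}(j)^\top .
\]

For the third, fix $J$, cut time into intervals of length $J$, and keep only the corresponding diagonal blocks of $\bA\bA^\top$. As $T\to\infty$, each block is uniformly within $o(1)$ of a section of the Toeplitz matrix of some $F(v,\cdot)$. So the resulting matrix is at least $\{L^{-1}-o(1)\}I$. The same is true of its average over the $J$ translates of the partition. This average is $\bA\bA^\top$ with the $(t,t')$ block multiplied by $(1-|t-t'|/J)_+$. It differs from $\bA\bA^\top$ by at most $C\sum_kw(k)\min(1,|k|/J)$ in norm, which is below $(4L)^{-1}$ for large $J$.
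\end{proof}

The moment bound in the next lemma is that of \citet{whittle1960}, for vector innovations.

\begin{lem}\label{lem:quad}
Let $\mathbf Q=(Q_{ij})$ be a bounded block matrix of finite rank. Then $\norm{\ep^\top\mathbf Q\ep-E\ep^\top\mathbf Q\ep}_{(q)}\le C_q\fro{\mathbf Q}$ for $q\ge2$. If $\mathbf Q$ is symmetric, then
\begin{equation}\label{eq:varQ}
\var(\ep^\top\mathbf Q\ep)=2\sum_{i\ne j}\fro{Q_{ij}}^2+\sum_i\var(\ep_0^\top Q_{ii}\ep_0),
\end{equation}
which is at least $c\fro{\mathbf Q}^2$ under Assumption \ref{asp:2}.
\end{lem}

\begin{proof}
We may symmetrize $\mathbf Q$. The centred form is then the sum of the martingale differences $\ep_i^\top Q_{ii}\ep_i-\tr Q_{ii}+2\ep_i^\top\sum_{j<i}Q_{ij}\ep_j$. Their variances add up to \eqref{eq:varQ}. For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give $\norm{\sum_id_i}_{(q)}^2\le C_q\sum_i\norm{d_i}_{(q)}^2$. Apply this first to the sum over $i$ and then to the sums over $j$.
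\end{proof}

\section{Empirical spectral process}\label{app:C}
We consider either the design of Theorem \ref{thm:clt} on the whole sample, with $n'=1$, or an admissible family on $n'$ folds. In the second case $\bar H=o(\ell)$ and $\ell=o(N)$. Riemann approximation gives, uniformly in $k$ and $t$,
\begin{equation}\label{eq:W}
N_kW_{k,t}=n'\,1_\cT(t)\,1\{|x_t|\le1\}\,\{K_*(x_t)+o(1)\}.
\end{equation}
Thus $|W_{k,t}|\le C/N_k$, $\sum_t|W_{k,t}|\le C$ and $\sum_tW_{k,t}^2\asymp1/N_k$.

For $\psi\in\cH$, let $\bM$ be the symmetric matrix whose $(t+k,t)$ block is $W_{k,t}\psi_k$ for $0\le k\le H$ and zero for $k>H$. Then
\begin{equation}\label{eq:M}
\ip\psi{\hat F}=X^\top\bM X=\ep^\top\bA^\top\bM\bA\ep,\qquad\fro\bM\asymp\norm\psi_\cD .
\end{equation}

\begin{lem}\label{lem:basic}
We have $\norm{B_k}\le Cw(k)$ for all $k$, and $\norm{B_k}\le C\{w(k)b_{|k|}^\beta+T^{-1}\}$ for $|k|\le H$. In particular, $\norm B_2\le C\delta$ on $\cP$. Moreover, $\norm{\ip\psi\xi}_{(q)}\le C_q\norm\psi_\cD$, and the same holds for $\xi^\circ$.
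\end{lem}

\begin{proof}
The first bound follows from Lemma \ref{lem:ls}. The weights reproduce polynomials of degree $\lceil\beta\rceil-1$, so
\[
\Bigl\lVert\sum_tW_{k,t}\gamma(t/T,k)-\gamma(u,k)\Bigr\rVert\le Cw(k)b_k^\beta .
\]
If $\beta\le1$, the approximation error in Lemma \ref{lem:ls} is at most $Cw(k)b_k^\beta$, because $k+1\le N_k$. If $\beta>1$, it is at most $C/T$. The moment bound follows from \eqref{eq:M} and Lemma \ref{lem:quad}.
\end{proof}

From now on the process is in $\cP$ and the designs form an admissible family. Put $\upsilon=\sum_{k=0}^H1/N_k\le(\bar H+1)/N$. Note that $\bar H\to\infty$, because $\delta\to0$.

\begin{lem}\label{lem:coupling}
For $q\ge2$,
\[
\bigl\lVert\norm\xi_2+\norm{\xi^\circ}_2\bigr\rVert_{(q)}\le C_q\sqrt\upsilon,\qquad
\bigl\lVert\norm{\xi-\xi^\circ}_2\bigr\rVert_{(q)}\le C_q\bar H^{-s}\sqrt\upsilon,
\]
and $\norm{\ip\psi{\xi-\xi^\circ}}_{(2)}\le C\bar H^{1-\alpha}\norm\psi_\cD$. There are $\eta,\nu'>0$, depending only on $\alpha$ and $\nu$, such that for $\cB=C^\eta$,
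\begin{equation}\label{eq:holder}
\bigl\lVert\norm e_\cB+\norm{e^\circ}_\cB\bigr\rVert_{(q)}\le C_qN^{-\nu'} .
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from Lemma \ref{lem:basic}, applied to each entry of each coefficient, and Minkowski's inequality. Next, write
\[
\bA^\top\bM\bA-\bA^{\circ\top}\bM\bA^\circ=(\bA-\bA^\circ)^\top\bM\bA+\bA^{\circ\top}\bM(\bA-\bA^\circ).
\]
Since $\norm{\bA-\bA^\circ}\le C\bar H^{1-\alpha}$, Lemma \ref{lem:quad} gives the third bound. A single entry of $\hat\gamma_k$ is a quadratic form in $X$ whose matrix has at most one nonzero entry, a weight $W_{k,t}$, in each row and column. Each row of $\bA-\bA^\circ$ has Euclidean norm at most $C\bar H^{-s}$. For such a matrix, the displayed difference therefore has Frobenius norm at most $C\bar H^{-s}N_k^{-1/2}$. This gives the second bound.

For fixed $\lambda$, the real and imaginary parts of an entry of $\xi(\lambda)$ have the form $\ip\psi\xi$ with $\norm\psi_\cD^2\le C\upsilon$. For trigonometric polynomials of degree $H$, the inequalities of Bernstein and Nikolskii give $\norm\xi_{C^\eta}\le CH^{\eta+1/q}\norm\xi_{L^q(\mu)}$. Take $\eta=\min\{\nu/8,(\alpha-1)/2\}$ and, without loss of generality, $q\ge8/\nu$. By Fubini's theorem,
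\[
\bigl\lVert\norm\xi_\cB\bigr\rVert_{(q)}\le C_qN^{\nu/4}\sqrt\upsilon\le C_qN^{-\nu/4}.
\]
The same holds for $\xi^\circ$. Finally, for $J\ge1$,
\[
\norm B_\cB\le C\sum_k(1+|k|)^\eta\norm{B_k}\le C(J^{\eta+1/2}\delta+J^{\eta+1-\alpha}).
\]
Taking $J=N^{\nu/2}$ completes the proof of \eqref{eq:holder}.
\end{proof}

\begin{lem}\label{lem:jack}
Let $n\ge3/\nu'$. For any designs from the family on the $n$ folds,
\[
\cG(\hat F_1,\dots,\hat F_n)=\GC(u)+\frac1n\sum_a\ip\phi{e_a}+\sum_{j=2}^n\binom nj^{-1}\sum_{a_1<\dots<a_j}G_j[e_{a_1},\dots,e_{a_j}]+\mathcal R,
\]
where $\norm{\mathcal R}_{(2)}\le CN^{-2}$.
\end{lem}

\begin{proof}
Put $G_0=G(F)$ and $G_1=\ip\phi\cdot$. Replace $\tilde G$ in \eqref{eq:jack} by its Taylor polynomial of degree $n$ at $F$. The term of degree $j$, multiplied by $|\cS|^n$, equals
\[
\sum_{(a_1,\dots,a_n)\in\cS^n}G_j[e_{a_1},\dots,e_{a_j}].
\]
The alternating sum over $\cS$ retains exactly the tuples that are permutations of $1,\dots,n$. This gives the displayed terms.

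Put $x=\max_a\norm{e_a}_\cB$. If $x\le c_0$, then $\tilde G=G$ at all the averages in \eqref{eq:jack}, and Proposition \ref{prop:2} gives $|\mathcal R|\le Cx^{n+1}$. If $x>c_0$, both $\tilde G$ and the Taylor polynomial are bounded by $CNx^{n+1}$. By \eqref{eq:holder}, $\norm{\mathcal R}_{(2)}\le CN^{1-(n+1)\nu'}\le CN^{-2}$.
\end{proof}

\begin{lem}\label{lem:multi}
Let $2\le j\le n$, and let $e_1,\dots,e_j$ come from distinct folds. Suppose $e_1$ uses the design $\cD$ and the others use $\cD'$. Put $\Delta=\Delta(\cD,\cD')$. Then $\norm{G_j[e_1,\dots,e_j]}_{(2)}$ is at most $C\Delta$ for $j=2$ and is $o(\Delta)$ for $j\ge3$. Moreover,
\[
\norm{G_2[e_1,e_2]-G_2[\xi_1^\circ,\xi_2^\circ]}_{(2)}\le C\{\delta\delta'+(\delta+\delta')N^{-1/2}\}+o(\Delta).
\]
\end{lem}

\begin{proof}
Let $\mathsf G$ be any bounded self-adjoint operator on $\cH$. Split $e_1^\circ$ and $e_2^\circ$ into bias and noise. By Lemma \ref{lem:basic}, the three terms of $\ip{e_1^\circ}{\mathsf Ge_2^\circ}$ that contain a bias have norm at most
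\[
C\norm{\mathsf G}\{\delta\delta'+(\delta+\delta')N^{-1/2}\}.
\]
By the same lemma, the covariance operators of $\xi_1^\circ$ and $\xi_2^\circ$ are at most $CD$ and $CD'$. By independence, $E\ip{\xi_1^\circ}{\mathsf G\xi_2^\circ}^2\le C\tr(\mathsf GD\mathsf GD')$. With eigenvalues $\lambda_i$ in decreasing order, von Neumann's trace inequality gives
\begin{equation}\label{eq:trace}
\tr(\mathsf GD\mathsf GD')\le\norm{\mathsf G}^2\sum_i\lambda_i(D)\lambda_i(D')\le C\norm{\mathsf G}^2\tau(\cD,\cD')^2 .
\end{equation}
The last step uses that both bandwidth sequences are nondecreasing.

Now condition on $e_3^\circ,\dots,e_j^\circ$, and let $\mathsf G$ represent $G_j[\cdot,\cdot,e_3^\circ,\dots,e_j^\circ]$. By \eqref{eq:tame} and \eqref{eq:holder},
\[
\norm{G_j[e_1^\circ,\dots,e_j^\circ]}_{(2)}\le CN^{-(j-2)\nu'}\Delta .
\]

It remains to replace each $e_a^\circ$ by $e_a$, one argument at a time. In each difference, apply \eqref{eq:tame} with the $L^2$ norms on the first argument and on one other, chosen so that the replaced argument is one of the two. By H\"older's inequality and Lemma \ref{lem:coupling}, the total error has norm at most
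\[
C\bar H^{-s}\bigl(\delta'\sqrt\upsilon+\delta\sqrt{\upsilon'}+\sqrt{\upsilon\upsilon'}\bigr).
\]
Extend $1/N_k$ and $1/N_k'$ by zero up to $k=\bar H$. Both sequences are nonincreasing, so Chebyshev's sum inequality gives $\upsilon\upsilon'\le(\bar H+1)\tau(\cD,\cD')^2$. The error is thus at most $C\bar H^{1/2-s}\Delta$, which is $o(\Delta)$ because $s>1/2$. All assertions follow.
\end{proof}

\begin{lem}\label{lem:cov}
Let all folds use the same design, and let $V_a$ be the covariance operator of $\xi_a^\circ$. Uniformly on $\cP^+$, we have $cD\le V_a\le CD$ and $V_{a'}\le\{1+o(1)\}V_a$ for all $a,a'$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:ls}, $\fro{\bA^\top\bM\bA}\asymp\fro\bM$. So \eqref{eq:M} and Lemma \ref{lem:quad} give $\norm{\ip\psi{\xi_a}}_{(2)}\asymp\norm\psi_\cD$.

Fold $a'$ is the translate of fold $a$ by $d=(a'-a)\ell=o(N)$. Shift the time index of fold $a'$ back by $d$; this does not change the law of the innovations. By \eqref{eq:W} and the uniform continuity of $K_*$, the shifted matrix $\bM$ differs from that of fold $a$ by $o(1)\norm\psi_\cD$ in Frobenius norm. Since $\norm{A_{t+d,T}(j)-A_{t,T}(j)}=o(1)w(j)$, the rows of $\bA$ involved change by $o(1)$ in operator norm. By Lemma \ref{lem:quad},
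\[
\bigl|\norm{\ip\psi{\xi_{a'}}}_{(2)}-\norm{\ip\psi{\xi_a}}_{(2)}\bigr|=o(1)\norm\psi_\cD,
\]
uniformly in $\psi$. By Lemma \ref{lem:coupling}, both conclusions remain true with $\xi^\circ$ in place of $\xi$.
\end{proof}

\end{document}
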